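\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\cU}{\mathcal{U}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\title{Sequential 1-bit Mean Estimation Beyond the Worst Case:\\
A Sharp $4/3$ Exponent for Symmetric Unimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the worst case over distributions of bounded variance, sending one bit per sample costs only logarithmic factors in mean estimation. We show that this conclusion fails for individual distributions, and we determine by how much for symmetric unimodal densities. For every known shape and every number $b$ of bits per sample, we characterize the sample complexity up to logarithmic factors. It is governed by the Hellinger distance between histograms of two translates, with bins $2^b$ times narrower than the translation. As a consequence, a problem requiring $N$ unquantized samples can be solved with $\widetilde O(N+N^{4/3}2^{-2b/3})$ quantized samples, and a mixture of two Gaussians shows that this is tight. For $b=1$, we attain $\widetilde O(N^{4/3})$ using only interval queries and no knowledge of the shape. Both intervals and adaptivity matter: the optimal exponent rises from $4/3$ to $2$ for adaptive threshold queries, and also for arbitrary non-adaptive queries. Finally, we determine the 1-bit sample complexity of heteroskedastic mean estimation in the i.i.d.\ subset-of-signals model.
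\end{abstract}

\section{INTRODUCTION}

A learner who receives a single bit about each sample can still estimate a mean very well. \citet{LS25} showed that $\widetilde O(\sigma^2/\eps^2)$ adaptive interval queries give accuracy $\eps$ whenever the variance is at most $\sigma^2$, nearly matching the unquantized minimax rate. Later work found the exact rate, and attained it both with threshold queries and with non-adaptive queries. All of these statements concern the hardest distribution in a moment class. Many distributions are far easier than that, for instance when the density has a jump or when a few of the measurements are very precise. This leads to the following question:
\begin{quote}
\emph{If the mean of a particular distribution can be estimated from $N$ samples, how many 1-bit samples does it take?}
\end{quote}
We answer this question for every symmetric unimodal density. Up to logarithmic factors, the answer is at most $N^{4/3}$, and the exponent cannot be lowered. The loss has a single source: a narrow peak at the mean is evident in raw data, but a 1-bit learner must search for it.

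\subsection{Problem Setup}

\textbf{Distributional assumption.}
Let $\cU(\sigma)$ be the set of even densities on $\mathbb R$ that are non-increasing on $(0,\infty)$ and have variance at most $\sigma^2$. The samples are i.i.d.\ with density $f(\cdot-\mu)$, where $f\in\cU(\sigma)$ is the \emph{shape} and $\mu\in[-\lambda,\lambda]$ is the mean. The parameters $\lambda\ge\sigma$ are known. The shape need not be bounded or continuous, and we treat both known and unknown shapes.

\textbf{Communication protocol.}
Let $b\ge1$ and $B=2^b$. At time $t$, the learner uses the past responses and a random seed to choose a measurable query $Q_t:\mathbb R\to\{1,\dots,B\}$. It then receives $Q_t(X_t)$ for a fresh sample $X_t$. Any randomness used by the sender can be included in the seed. The estimator is \emph{non-adaptive} if its queries depend only on the seed. For $b=1$, an \emph{interval query} asks whether $X_t$ lies in a possibly unbounded interval, and a \emph{threshold query} asks whether it lies in a half-line.

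\textbf{Learner's goal.}
An estimator is $(\eps,\delta)$-PAC for $f$ if $\Pr(|\hat\mu-\mu|>\eps)\le\delta$ for all $\mu\in[-\lambda,\lambda]$. Throughout, $0<\eps\le\sigma$, $0<\delta\le1/8$, and
\[
L=\log\frac{B\sigma}{\eps\delta}.
\]
Implicit constants are absolute. The notation $\widetilde O$ hides powers of $L$ and an additive $O(\log(\lambda/\sigma))$.

\textbf{Unquantized benchmark.}
Let
\[
h(\Delta)=\int\big(\sqrt{f(x)}-\sqrt{f(x+\Delta)}\big)^2dx,\qquad N=N(f,\eps)=1/h(\eps).
\]
For a known shape, the unquantized sample complexity is $N$ up to logarithmic factors. The lower bound is Le Cam's two-point bound. The upper bound follows from Lemma~\ref{lem:basic}(a) below and \citet[Theorem 1.6]{CV25}, which gives error at most $4\sup\{\Delta:h(\Delta)\le C\log(n/\delta)/n\}$ with probability $1-\delta$ whenever $\sqrt n\ge6\log(2/\delta)$.

The quantized counterpart of $N$ turns out to be the following quantity.

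\begin{definition}[Histogram complexity]\label{def:M}
For a bin width $\rho>0$ and $j\ge0$, let $m_j=\int_{j\rho}^{(j+1)\rho}f$. Set
\[
\Gamma(\rho,k)=\sum_{j\ge0}\big(\sqrt{m_j}-\sqrt{m_{j+k}}\big)^2,\qquad
J_B(\Delta)=\Gamma(\Delta/B,B),\qquad
M_B(f,\eps)=\sup_{\Delta\ge\eps}\frac1{J_B(\Delta)}.
\]
\end{definition}

Thus $J_B(\Delta)$ is a squared Hellinger distance, taken on one side of the mode, between two translates at distance $\Delta$ after the data are rounded to bins of width $\Delta/B$. The supremum is needed because $J_B$ is not monotone. The hardest step for the learner may occur at a scale much larger than $\eps$.

\subsection{Summary of Contributions}

\begin{itemize}
\item For every known $f\in\cU(\sigma)$ and every $b$, the sample complexity is $\widetilde\Theta(M_B(f,\eps))$ (Theorems~\ref{thm:known} and~\ref{thm:lower}). The lower bound holds for arbitrary adaptive queries.
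\item We prove that $M_B=O(N+N^{4/3}B^{-2/3})$, and that a mixture of two Gaussians attains this bound (Theorem~\ref{thm:sharp}).
\item A single interval-query estimator uses $\widetilde O(N^{4/3})$ samples on every shape, without knowing $f$ or $N$ (Theorem~\ref{thm:unknown}).
\item Threshold queries and non-adaptive 1-bit queries each require $\Omega(N^2)$ samples on the same mixture, and this exponent is also sharp (Theorem~\ref{thm:gap} and Remark~\ref{rem:two}).
\item We show that log-concave shapes suffer no polynomial loss, and we find the 1-bit rate for heteroskedastic data (Section~\ref{sec:var}).
\end{itemize}

\subsection{Related Work}

\textbf{Worst-case 1-bit mean estimation.}
\citet{LS26a} sharpened the bound of \citet{LS25} to the optimal order $(\sigma/\eps)^2\log(\sigma/\eps)\log(1/\delta)+\log(\lambda/\sigma)$, using only threshold queries. \citet{Miao26}, \citet{HZ26} and \citet{LS26b} attained this order non-adaptively. So in the worst case, thresholds are as good as intervals, and general queries need no adaptivity. Our results show that both statements fail by polynomial factors for individual shapes.

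\textbf{Quantized location families.}
Known results cover Gaussians \citep{CW24} and the asymptotic risk in regular symmetric log-concave families \citep{KD22,KV25}. There the costs of quantization and of non-adaptivity are constant factors. To our knowledge, no finite-sample characterization was available for general symmetric unimodal shapes.

\textbf{Unquantized location estimation.}
\citet{CV25} study when the benchmark $N$ is attainable, and \citet{WG26} treat unknown symmetric log-concave shapes. We take from \citet{CV24,CV25} the idea of comparing the mass of an interval with that of its reflection. Their estimators examine all intervals on the same data, whereas we pay for each interval separately. Definition~\ref{def:M} is similar in spirit to the smoothed Fisher information of \citet{GLPV22}. A Gaussian with a narrow central peak is a standard example in this literature; see in particular \citet{LY20}.

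\textbf{Inference under communication constraints.}
Any \emph{two} distributions admit a binary quantizer that preserves their squared Hellinger distance up to a logarithmic factor \citep{BNOP21,PJL23}. We reuse that argument in one case of our upper bound. It also implies that no two-point argument can prove a polynomial loss. Our lower bounds instead average over a hidden location under a reference distribution, as in the hide-and-seek argument of \citet{Shamir14}. Polynomial benefits of interaction were previously shown for high-dimensional problems, e.g., by \citet{ACST22}.

\section{ESTIMATOR AND UPPER BOUND}

\subsection{Description of the Estimator}\label{sec:alg}

The estimator localizes the mean and then repeatedly halves a confidence interval. Each halving uses one-sided tests of the following kind. For a centre $c$ and a sign $s\in\{\pm1\}$, let $Z=s(X-c)$. This variable has density $f(\cdot-d)$, where $d=s(\mu-c)$. The \emph{imbalance} of a set $A\subseteq[0,\infty)$ is
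\[
\beta(A)=\sqrt{\Pr(Z\in A)}-\sqrt{\Pr(-Z\in A)}.
\]
The densities of $Z$ and $-Z$ at $r\ge0$ are $f(r-d)$ and $f(r+d)$. Hence $\beta(A)\le0$ for all $A$ if $d\le0$, and $\beta(A)\ge0$ for all $A$ if $d\ge0$.

To \emph{test $A$ at resolution $\eta$}, we estimate both square roots to within $\eta/5$, and \emph{fire} if the estimated imbalance exceeds $\eta/2$. When the estimates have this accuracy, the test never fires for $d\le0$, and always fires if $\beta(A)\ge\eta$.

\begin{enumerate}
\item Find an interval of length $10\sigma$ that contains $\mu$ with probability at least $1-\delta/2$. This takes $O(\log(\lambda/\sigma)+\log(1/\delta))$ threshold queries for any distribution with mean in $[-\lambda,\lambda]$ and variance at most $\sigma^2$ \citep[Section 2.1, Step 1 in each]{LS25,LS26a}.

\item Write the current interval as $[a,a+10\Delta]$. If $10\Delta\le2\eps$, output its midpoint.

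\item For each $c\in\{a-2\Delta,a-\Delta,\dots,a+12\Delta\}$ and each sign $s$, test a collection of sets specified below. The pair $(c,s)$ fires if any of its tests does.

\item If $(c,+1)$ and $(c+5\Delta,-1)$ both fire for some $c$, return to Step 2 with the interval $[c,c+5\Delta]$. Otherwise, abort.
\end{enumerate}

When $f$ is known, the sets in Step 3 are either short intervals near $c$ or a level set of a likelihood ratio (Appendix~\ref{app:known}). When $f$ is unknown, they are chosen by the following procedure, which has parameters $\eta\in(0,1]$ and $T\in\mathbb N$. Write $A_i=[i\Delta,(i+1)\Delta)$ and $x_i=\sqrt{\Pr(-Z\in A_i)}$.

\begin{enumerate}
\item[3a.] Test $[0,\infty)$ and $A_2$ at resolution $\eta$.
\item[3b.] For each $k\ge0$ with $\eta_k:=2^k\eta\le\sqrt\eta$, perform $2^kT$ independent trials. A trial draws a level $t\sim\mathrm{Unif}[0,\sqrt\eta]$ and runs a binary search from $(\mathrm{lo},\mathrm{hi})=(0,\lceil\sigma/(\Delta\eta)\rceil)$. At the midpoint $i$, it estimates $x_i$ to within $\eta_k/5$. It sets $\mathrm{lo}=i$ if the estimate exceeds $t$, and $\mathrm{hi}=i$ otherwise. Once $\mathrm{hi}=\mathrm{lo}+1$, it tests $A_{\mathrm{hi}}$ at resolution $\eta_k$.
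\end{enumerate}
In this case we run Steps 2--4 with $\eta=\frac12,\frac14,\dots$, restarting from the interval of Step 1 after each abort.

\begin{remark}
Away from the mode, information about $\mu$ comes from places where $f$ drops steeply. There are too many locations to inspect them all. Step 3b therefore samples a \emph{height}, which selects each drop with probability proportional to its size, and uses monotonicity to find where that height is crossed.
\end{remark}

\subsection{Upper Bound}

\begin{theorem}\label{thm:known}
For every known $f\in\cU(\sigma)$ and every $b\ge1$, there is an $(\eps,\delta)$-PAC $b$-bit estimator with sample complexity
\[
n=O\Big(M_B(f,\eps)\,L^3+\log\frac\lambda\sigma\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:unknown}
The estimator with Steps 3a--3b uses only interval queries and takes only $(\lambda,\sigma,\eps,\delta)$ as input. For every $f\in\cU(\sigma)$ and $\mu\in[-\lambda,\lambda]$, with probability at least $1-\delta$ it returns an $\eps$-accurate estimate after
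\[
n=O\Big(\min\Big\{N(f,\eps)^{4/3},\frac{\sigma^2}{\eps^2}\Big\}L^4+\log\frac\lambda\sigma\Big)
\]
samples.
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}. If an upper bound on $N$ is known, stopping the second estimator at the corresponding budget gives a PAC estimator with a fixed sample size.

\section{LOWER BOUND AND ADAPTIVITY GAP}

Our first lower bound matches Theorem~\ref{thm:known} for each individual shape. The proofs for this section are in Appendices~\ref{app:lower} and~\ref{app:sharp}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds. If $f\in\cU(\sigma)$ and $M_B(f,\eps)\ge C_0$, then every adaptive $b$-bit estimator that is $(\eps,\delta)$-PAC for $f$ has
\[
n=\Omega\Big(M_B(f,\eps)\log\frac1\delta\Big).
\]
\end{theorem}

The localization term is also needed, up to a factor of $b$. For each seed there are at most $B^n$ outputs, so taking $\mu$ uniform on $[-\lambda,\lambda]$ gives $B^n\eps/\lambda\ge1-\delta$.

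Next we compare $M_B$ with $N$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density, and let $\varphi=\varphi_1$. For $p$ below a small absolute constant, consider
\begin{equation}\label{eq:ex}
f=(1-p)\varphi+p\,\varphi_\tau,\qquad \tau=p^2,\qquad \eps=4\tau,\qquad\lambda\ge\sigma=1.
\end{equation}

\begin{theorem}\label{thm:sharp}
For every $f\in\cU(\sigma)$ and every $b\ge1$,
\[
2N\le M_B(f,\eps)=O\big(N+N^{4/3}B^{-2/3}\big).
\]
For the instance \eqref{eq:ex}, we have $N=\Theta(1/p)$ and $M_B(f,\eps)=\Theta(N+N^{4/3}B^{-2/3})$ for every $b$. In particular, every $(\eps,\delta)$-PAC 1-bit estimator for this instance needs $\Omega(N^{4/3}\log(1/\delta))$ samples.
\end{theorem}

The exponent in Theorem~\ref{thm:unknown} therefore cannot be improved, even with arbitrary queries and a known shape. The theorem also says how many bits remove the loss. With $b\ge\frac12\log_2N$, we have $M_B=O(N)$ for every shape. With $b\le(\frac12-\alpha)\log_2N$, the instance \eqref{eq:ex} loses a factor of order at least $N^{2\alpha/3}$.

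The exponent can be understood as follows. Suppose that $\mu$ is known to lie in a window of width $\Delta\gg p$. Halving the window using the broad component takes about $1/\Delta^2$ samples. Halving it by finding which half contains the peak takes about $\Delta/p^2$ samples, since an excess mass $p$ must be seen against a background mass $\Delta$. At $\Delta=p^{2/3}$, both methods cost $p^{-4/3}$.

The second method needs a bounded interval placed using earlier responses. Without either ingredient, the cost is higher.

\begin{theorem}\label{thm:gap}
For the instance \eqref{eq:ex}, an $(\eps,\delta)$-PAC estimator needs
\begin{enumerate}
\item[(i)] $\Omega(N^2\log(1/\delta))$ samples if it uses adaptive threshold queries;
\item[(ii)] $\Omega(N^2B^{-1}\log(1/\delta))$ samples if it uses arbitrary non-adaptive $b$-bit queries.
\end{enumerate}
\end{theorem}

Unlike the adaptivity gap of \citet{LS25}, this gap applies to all queries and is present even when $\lambda=\sigma$.

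\begin{remark}\label{rem:two}
For $b=1$, both exponents are sharp. For any shape, given $N$, accuracy $\eps$ is attainable with $N^2\,\mathrm{polylog}(\lambda/(\eps\delta))$ adaptive threshold queries, or with that many non-adaptive 1-bit queries (Appendix~\ref{app:two}).
\end{remark}

\section{VARIATIONS AND REFINEMENTS}\label{sec:var}

The results of this section are proved in Appendix~\ref{app:var}.

\subsection{Log-Concave Shapes}

Earlier work on quantized location families considered log-concave densities. No polynomial loss is possible for these, including non-regular cases such as the uniform density.

\begin{theorem}\label{thm:lc}
If $f\in\cU(\sigma)$ is log-concave, then $M_B(f,\eps)\le80N$ for every $b\ge1$. Hence $\widetilde O(N)$ 1-bit samples suffice when $f$ is known.
\end{theorem}

\subsection{Heteroskedastic Samples}

Suppose that each sample is precise with probability $p$, and that the sender does not know whether it is. Formally, let $\mathcal H(p,\tau,\sigma)$ consist of all $f\in\cU(\sigma)$ of the form $pf_1+(1-p)f_2$, where $f_1\in\cU(\tau)$ and $f_2$ is any even unimodal density. This is an i.i.d.\ version of the subset-of-signals model of \citet{LY20}.

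\begin{theorem}\label{thm:het}
Let $p$ be below a small absolute constant, and suppose that $\sigma\ge p^{-2/3}\max\{\eps,\tau\}$. Set
\[
K=p^{-4/3}\max\{1,\tau^2/\eps^2\}.
\]
Then $O(KL^2+\log(\lambda/\sigma))$ interval queries suffice to be $(\eps,\delta)$-PAC for all of $\mathcal H(p,\tau,\sigma)$. Every 1-bit estimator with this guarantee needs $\Omega(K\log(1/\delta))$ samples.
\end{theorem}

For comparison, consider $n$ unquantized Gaussian samples with fixed unknown variances, $m$ of which are at most $\tau^2$. Up to logarithmic factors, and over a wide range of $m$, the optimal error is $\tau(n/m^4)^{1/6}$ above the threshold $m=n^{1/4}$ and $\tau(n/m^4)^{1/2}$ below it \citep{LY20,CV24}. Neither rate depends on the large variances. With $m=pn$, Theorem~\ref{thm:het} recovers the first rate from one bit per sample, up to powers of $L$. The second regime has no 1-bit counterpart. When $m$ is a small multiple of $n^{1/4}$ or less, accuracy $p^{2/3}\sigma$ is unattainable for all large $\sigma$, so the error grows linearly with $\sigma$.

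\section{CONCLUSION}

We characterized the $b$-bit sample complexity of mean estimation for every symmetric unimodal shape, up to logarithmic factors. Relative to the unquantized complexity $N$, the worst-case cost of one bit is $N^{4/3}$. Adaptive interval queries attain it without knowing the shape, while threshold queries and non-adaptive queries can require $N^2$. It remains open to find the exact logarithmic factors, to determine the tradeoff in $b$ for unknown shapes, and to treat asymmetric or multivariate densities.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Preliminaries}

Define
\[
F(x)=\int_0^xf,\qquad g(\Delta)=\int_0^\infty\big(\sqrt{f(x)}-\sqrt{f(x+\Delta)}\big)^2dx.
\]
The function $F$ is concave on $[0,\infty)$ with $F(0)=0$, and hence subadditive. So any closed interval of length $\ell$ containing $0$ has $f$-mass at least $F(\ell)$. For $u\ge v\ge0$, we repeatedly use
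\begin{equation}\label{eq:elem}
\frac{(u-v)^2}{4u}\le(\sqrt u-\sqrt v)^2\le\frac{(u-v)^2}{u}\le u-v,
\end{equation}
with the convention $0/0=0$. We also use the \emph{merging inequality}
\[
\Big(\sqrt{\textstyle\sum_iu_i}-\sqrt{\textstyle\sum_iv_i}\Big)^2\le\sum_i(\sqrt{u_i}-\sqrt{v_i})^2
\]
and its integral version. Both are the reverse triangle inequality in $L^2$.

\begin{lemma}\label{lem:basic}
For $f\in\cU(\sigma)$ and integers $k,\ell\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $g$ is non-decreasing, $g(\ell\Delta)\le\ell^2g(\Delta)$, $2g\le h\le4g$, and $J_B(\Delta)\le g(\Delta)\le F(\Delta)$.
\item[(b)] $\Gamma(\rho,k)$ is non-decreasing in $k$, and $\Gamma(\rho,\ell k)\le\ell^2\Gamma(\rho,k)$. Also $M_B(f,\eps')\le\ell^2M_B(f,\ell\eps')$ for all $\eps'>0$.
\item[(c)] $J_B(\Delta)\ge F(\Delta)^2/2$ and $F(\Delta)\ge\frac38\min\{1,\Delta/(2\sigma)\}$.
\item[(d)] $\int_\rho^\infty\big(\sqrt{f(x)}-\sqrt{f(x+k\rho)}\big)^2dx\le\Gamma(\rho,k+2)$.
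\end{enumerate}
In particular, $2N\le M_B(f,\eps)=O(\sigma^2/\eps^2)$.
\end{lemma}

\begin{proof}
Monotonicity of $g$ and $\Gamma$ follows from that of $f$. For the factors $\ell^2$, write the long shift as $\ell$ short shifts and apply the triangle inequality in $L^2$ or $\ell^2$.

(a) By symmetry, $h(\Delta)=2g(\Delta)+2\int_0^{\Delta/2}(\sqrt{f(x)}-\sqrt{f(\Delta-x)})^2dx$. The last integral is at most $g(\Delta)$, because $x\le\Delta-x\le x+\Delta$. Merging within bins gives $J_B\le g$, and \eqref{eq:elem} gives $g\le F$.

(b) Merging groups of $\ell$ bins gives $J_B(\ell\Delta)\le\Gamma(\Delta/B,\ell B)\le\ell^2J_B(\Delta)$. This implies the claim for $M_B$.

(c) Merging all bins gives $J_B(\Delta)\ge(\sqrt{1/2}-\sqrt{1/2-F(\Delta)})^2\ge F(\Delta)^2/2$. Chebyshev's inequality gives $F(2\sigma)\ge3/8$, and concavity gives the rest.

(d) For $x\in[(j+1)\rho,(j+2)\rho]$, we have $m_j\ge\rho f(x)\ge\rho f(x+k\rho)\ge m_{j+k+2}$. Integrate, and sum over $j\ge0$.
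\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

If $\hat q$ is the empirical frequency of an event of probability $q$ in $n$ samples, then
\begin{equation}\label{eq:conc}
\Pr\big(|\sqrt{\hat q}-\sqrt q|>\alpha\big)\le2e^{-n\alpha^2}.
\end{equation}
This is the Chernoff bound combined with $\KL(\mathrm{Ber}(q')\|\mathrm{Ber}(q))\ge(\sqrt{q'}-\sqrt q)^2$.

Suppose that localization succeeds and that all estimates have their prescribed accuracy. Then a pair $(c,s)$ fires only if $d>0$, so Step 4 keeps $\mu$ in the interval. If $\mu\in[a+i\Delta,a+(i+1)\Delta]$ with $0\le i\le9$, then for $c=a+(i-2)\Delta$ both $(c,+1)$ and $(c+5\Delta,-1)$ satisfy
\begin{equation}\label{eq:d}
2\Delta\le d\le3\Delta.
\end{equation}
To rule out an abort, it therefore suffices to show that a pair satisfying \eqref{eq:d} fires. There are $O(L)$ stages. Each involves $30$ pairs and has $\eps/5<\Delta\le\sigma$. We also record that, for $d\ge0$,
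\begin{equation}\label{eq:half}
\beta([0,\infty))=\sqrt{1/2+F(d)}-\sqrt{1/2-F(d)}\ge F(d).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:known} (Known Shape)}\label{app:known}

Fix a stage, let $\rho=\Delta/B$ and $J=J_B(\Delta)$, and assume \eqref{eq:d}. By Lemma~\ref{lem:basic}, $1/J\le25M_B(f,\eps)$ and $\log(1/J)=O(L)$. Write $J=J_{\rm in}+J_{\rm out}$, where $J_{\rm in}$ contains the terms with $j<B$. The learner knows which part is larger.

\textbf{Step 1 (The case $J_{\rm out}\ge J/2$):}
We follow the level-set argument of \citet{BNOP21} and \citet{PJL23}. For $u\in(0,1]$, let
\[
S_u=\{j\ge B:\sqrt{m_{j+B}}\le(1-u)\sqrt{m_j}\},\qquad w(u)=\sum_{j\in S_u}m_j\le\tfrac12,
\]
and let $\gamma=\sup_uu^2w(u)$. Splitting the integral below at $u=\sqrt{J_{\rm out}}$ gives
\[
J_{\rm out}=\int_0^12u\,w(u)\,du\le\frac{J_{\rm out}}2+\gamma\log\frac1{J_{\rm out}}.
\]
Hence some $u$ has $u^2w(u)=\Omega(J/L)$. The learner tests the set $A=2\Delta+\bigcup_{j\in S_u}[j\rho,(j+1)\rho)$. For $r=2\Delta+x$ with $x\ge\Delta$, \eqref{eq:d} gives $0\le r-d\le x$ and $r+d\ge x+\Delta$. Therefore $\Pr(Z\in A)\ge w(u)$ and $\Pr(-Z\in A)\le(1-u)^2w(u)$. It follows that $\beta(A)\ge u\sqrt{w(u)}=\Omega(\sqrt{J/L})$.

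\textbf{Step 2 (The case $J_{\rm in}>J/2$):}
We have $J_{\rm in}\le\sum_{k=1}^B(\sqrt{m_{k-1}}-\sqrt{m_{2B}})^2$. So some $k\in\{1,\dots,B\}$ satisfies
\[
k\big(\sqrt{m_{k-1}}-\sqrt{m_{2B}}\big)^2\ge\frac{J_{\rm in}}{1+\log B}=\Omega(J/L).
\]
The learner tests all the intervals $[i\rho,(i+k)\rho)$ with $2B\le i\le3B$. One of them, say $A$, contains $d$. Then $\Pr(Z\in A)\ge F(k\rho)\ge km_{k-1}$. Also $\Pr(-Z\in A)\le km_{2B}$, since $r+d\ge2\Delta$ for $r\in A$. Thus $\beta(A)=\Omega(\sqrt{J/L})$.

These $B+1$ tests can share their samples. All the intervals are unions of the $2B$ bins in $[2\Delta,4\Delta)$. Divide these bins into at most four groups of at most $B-1$ bins each. For each group, one $B$-valued query reports which of its bins contains $Z$, if any, and another does the same for $-Z$. Each interval splits into at most four pieces, one per group. If the square root of each piece's probability is estimated to within $\eta/10$, the merging inequality gives accuracy $\eta/5$ for the interval. So eight distinct queries, each repeated, suffice.

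\textbf{Step 3 (Counting samples):}
In both cases we use a resolution $\eta$ with $\eta^2=\Theta(J/L)$. The whole procedure makes $O(BL)$ estimates. By \eqref{eq:conc} and a union bound, $O(L/\eta^2)$ repetitions of each query make all of them accurate with probability at least $1-\delta/2$. A stage thus costs $O(M_B(f,\eps)L^2)$ samples, and there are $O(L)$ stages. \qed

\subsection{Proof of Theorem~\ref{thm:unknown} (Unknown Shape)}

Fix a stage and a pair satisfying \eqref{eq:d}, and suppose that
\begin{equation}\label{eq:eta}
g(\Delta)\ge20\eta^{3/2}.
\end{equation}
In Steps 1--3 we show that, outside an event of probability $e^{-T/6}$ for the random levels, the pair fires whenever all estimates are accurate. Here $m_j$ denotes the bin masses for $\rho=\Delta$.

\textbf{Step 1 (Information near the mode):}
If $m_0\ge\eta$, then $\beta([0,\infty))\ge\eta$ by \eqref{eq:half}. Suppose next that $m_0<\eta$ and $m_0-m_4\ge2\eta^{3/2}$. The closure of $A_2$ contains $d$, and $r+d\ge4\Delta$ for $r\in A_2$. Hence
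\[
\beta(A_2)\ge\sqrt{m_0}-\sqrt{m_4}\ge\frac{m_0-m_4}{2\sqrt{m_0}}\ge\eta.
\]
In either case a test in Step 3a fires. We may therefore assume that $m_0<\eta$ and $m_0-m_4<2\eta^{3/2}$.

\textbf{Step 2 (Existence of large drops):}
The numbers $x_j^2=\int_{d+j\Delta}^{d+(j+1)\Delta}f$ decrease to zero. Let $\gamma_j=x_j-x_{j+1}\ge0$. By \eqref{eq:elem}, the range $[0,4\Delta]$ contributes at most $m_0-m_4$ to $g(\Delta)$. For $x\in[d+(j+1)\Delta,d+(j+2)\Delta]$, we have $x_j^2\ge\Delta f(x)\ge\Delta f(x+\Delta)\ge x_{j+3}^2$. Since $d+\Delta\le4\Delta$, it follows that
\[
20\eta^{3/2}\le g(\Delta)\le2\eta^{3/2}+\sum_{j\ge0}(x_j-x_{j+3})^2\le2\eta^{3/2}+9\sum_{j\ge0}\gamma_j^2.
\]
Thus $\sum_j\gamma_j^2\ge2\eta^{3/2}$. On the other hand, $\sum_j\gamma_j=x_0\le\sqrt{m_0}<\sqrt\eta$. So the drops smaller than $\eta$ contribute at most $\eta^{3/2}$ to $\sum_j\gamma_j^2$. Let $G_k$ be the sum of those $\gamma_j$ that lie in $[\eta_k,2\eta_k)$. Then $\sum_k2\eta_kG_k\ge\eta^{3/2}$, that is,
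\begin{equation}\label{eq:G}
\sum_{k:\,\eta_k\le\sqrt\eta}2^kG_k\ge\sqrt\eta/2.
\end{equation}

\textbf{Step 3 (Finding a large drop):}
Call a trial with index $k$ a \emph{hit} if its level $t$ lies in the middle third of $[x_{j+1},x_j]$ for some $j$ with $\gamma_j\ge\eta_k$. These middle thirds are disjoint subsets of $[0,\sqrt\eta]$, so a hit has probability at least $G_k/(3\sqrt\eta)$. By \eqref{eq:G}, the probability of no hit is at most
\[
\exp\Big(-\sum_k\frac{2^kT\,G_k}{3\sqrt\eta}\Big)\le e^{-T/6}.
\]
Consider a hit. Chebyshev's inequality gives $\eta\le x_j\le\sigma/((j+2)\Delta)$, so $j$ and $j+1$ lie in the search range. We have $x_i\ge t+\eta_k/3$ for all $i\le j$, and $x_i\le t-\eta_k/3$ for all $i>j$. Every comparison is therefore correct, and the search ends with $\mathrm{hi}=j+1$. For $r\ge0$ we have $|r+\Delta-d|\le r+d$, and integrating over $r\in A_j$ gives $\Pr(Z\in A_{j+1})\ge x_j^2$. Hence $\beta(A_{j+1})\ge\gamma_j\ge\eta_k$, and the test fires.

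\textbf{Step 4 (Counting samples):}
In run $\nu=1,2,\dots$, we have $\eta=2^{-\nu}$, and we take $T=\lceil C(L+\nu)\rceil$ for a large constant $C$. A binary search has $O(L+\nu)$ steps, and the run makes $\mathrm{poly}(2^\nu,L)$ estimates. By \eqref{eq:conc}, using $O((L+\nu)/\eta_k^2)$ samples per estimate at resolution $\eta_k$ makes them all accurate except with probability $\delta2^{-\nu-2}$. The run then costs
\[
O(L)\sum_{k\ge0}2^kT\cdot\frac{O((L+\nu)^2)}{4^k\eta^2}=O\big(4^\nu(L+\nu)^4\big)
\]
samples. With probability at least $1-3\delta/4$, localization succeeds and all estimates in all runs are accurate. In that case any output is $\eps$-accurate.

By Lemma~\ref{lem:basic}, every stage has $g(\Delta)\ge g(\eps)/25\ge1/(100N)$ and $F(\Delta)\ge3\eps/(80\sigma)$. Consider the first run with
\[
\eta\le\max\big\{(2000N)^{-2/3},\ 3\eps/(80\sigma)\big\}.
\]
In each of its stages, either \eqref{eq:eta} holds, or the half-line test fires by \eqref{eq:half} for every pair satisfying \eqref{eq:d}. So this run does not abort, outside a further event of probability $O(L)e^{-T/6}\le\delta/4$. Its index satisfies $4^\nu=O(\min\{N^{4/3},\sigma^2/\eps^2\})$, and hence $\nu=O(L)$. Summing the costs up to this run proves the theorem. \qed

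\section{Lower Bound and Adaptivity Gap}\label{app:lower}

Let $P_\theta$ be the distribution with density $f_\theta=f(\cdot-\theta)$, and let $QP$ be the law of $Q(X)$ for $X\sim P$. For a function $\psi$, write $\psi(A)=\int_A\psi$. Lebesgue measure is denoted by $|A|$.

\begin{lemma}\label{lem:com}
Let $(\theta,R)$ be a random pair, where $\theta\in[-\lambda,\lambda]$ and $R$ is a distribution on $\mathbb R$. In the \emph{reference experiment}, draw this pair and run an estimator on i.i.d.\ samples from $R$. Suppose that the estimator is $(\eps,\delta)$-PAC for $f$, and that $|\hat\mu-\theta|>\eps$ with probability at least $1/2$ in the reference experiment. Then
\[
\sum_{t=1}^n\EE_{\rm ref}\,\KL(Q_tR\,\|\,Q_tP_\theta)\ge\frac16\log\frac1\delta.
\]
\end{lemma}

\begin{proof}
Compare with the experiment in which the samples come from $P_\theta$. By the chain rule, the left side is the divergence between the two joint laws of the pair, the seed and the responses. The event $|\hat\mu-\theta|>\eps$ has probability at least $1/2$ under the first law and at most $\delta$ under the second. By data processing, the divergence is at least $\frac12\log(1/\delta)-\log2$. This suffices since $\delta\le1/8$.
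\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound for Every Shape)}

\textbf{Step 1 (Choosing the scale and the reference):}
By Lemma~\ref{lem:basic}(b), there is $\Delta\ge2\eps$ with $J:=J_B(\Delta)\le8/M_B(f,\eps)$. Choose $C_0$ so that this forces $J\le1/2176$. Lemma~\ref{lem:basic}(c) then gives $\Delta<\sigma\le\lambda$. Let $\rho=\Delta/B$, let $\theta\sim\mathrm{Unif}[-\Delta,\Delta]$, and define
\[
\psi(x)=f\big(\max\{|x|,2\Delta\}+\Delta\big).
\]
For $|\theta|\le\Delta$, the argument of $f$ lies between $|x-\theta|$ and $|x-\theta|+3\Delta$. Hence
\begin{equation}\label{eq:env}
f(|x-\theta|+3\Delta)\le\psi(x)\le f_\theta(x).
\end{equation}
On $W=[-2\Delta,2\Delta]$, the function $\psi$ equals the constant $\ell=f(3\Delta)$. Our reference distribution will be $\psi$ after normalization.

Fix any measurable partition $E_1,\dots,E_B$ of $\mathbb R$, allowing empty parts, and let
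\[
\chi(\theta)=\sum_y\frac{(P_\theta(E_y)-\psi(E_y))^2}{P_\theta(E_y)}.
\]
We claim that
\begin{equation}\label{eq:chi}
\EE_\theta\,\chi(\theta)\le544J.
\end{equation}
Write $f_\theta-\psi=s_\theta+w_\theta$, where $s_\theta$ is the restriction to $\{|x-\theta|\le\rho\}$ and $w_\theta$ is the rest. Both parts are non-negative.

\textbf{Step 2 (Away from the peak):}
By Cauchy--Schwarz, \eqref{eq:env}, \eqref{eq:elem} and Lemma~\ref{lem:basic}(d),
\[
\sum_y\frac{w_\theta(E_y)^2}{P_\theta(E_y)}\le\int\frac{w_\theta^2}{f_\theta}\le8\int_\rho^\infty\big(\sqrt{f(u)}-\sqrt{f(u+3\Delta)}\big)^2du\le8\,\Gamma(\rho,3B+2).
\]
Since $3B+2\le4B$, Lemma~\ref{lem:basic}(b) bounds this by $128J$.

\textbf{Step 3 (The peak):}
The support of $s_\theta$ lies in $W$. So $s_\theta$ is the translate by $\theta$ of $(f-\ell)\mathbf 1_{[-\rho,\rho]}$, which has mass $q=2(m_0-\rho\ell)$. Let
\[
V=\EE_\theta\sum_y\frac{s_\theta(E_y)^2}{P_\theta(E_y)}.
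\]
Since $s_\theta\le f_\theta$, we have $V\le q$. For a second bound, note that every measurable $E$ satisfies
\[
s_\theta(E)^2\le q\,s_\theta(E),\qquad \EE_\theta\,s_\theta(E)\le\frac{q\,|E\cap W|}{2\Delta},\qquad P_\theta(E)\ge\ell\,|E\cap W|.
\]
If $\ell>0$, each of the $B$ parts therefore contributes at most $q^2/(2\Delta\ell)$, and so $V\le q^2/(2\rho\ell)$. Now $q+2\rho\ell=2m_0$ and $m_{3B}\le\rho\ell\le m_0$. Combining the two bounds on $V$ gives
\[
V\le\frac{q^2}{\max\{q,2\rho\ell\}}\le\frac{q^2}{m_0}\le16\big(\sqrt{m_0}-\sqrt{m_{3B}}\big)^2\le16\,\Gamma(\rho,3B)\le144J.
\]
Together with Step 2 and $(u+v)^2\le2u^2+2v^2$, this proves \eqref{eq:chi}.

\textbf{Step 4 (Adaptive queries):}
Let $\zeta=\psi(\mathbb R)$. Applying \eqref{eq:chi} to the trivial partition gives $(1-\zeta)^2\le544J\le1/4$, so $\zeta\ge1/2$. Let $R$ have density $\psi/\zeta$. For the query $Q$ with parts $E_y$, bounding KL divergence by $\chi^2$-divergence gives
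\[
\KL(QR\,\|\,QP_\theta)\le\sum_y\frac{\psi(E_y)^2}{\zeta^2P_\theta(E_y)}-1=\frac{\chi(\theta)-(1-\zeta)^2}{\zeta^2}\le4\chi(\theta).
\]
In the reference experiment, the whole transcript is independent of $\theta$. So \eqref{eq:chi} applies conditionally on each $Q_t$, however that query was chosen. Independence also gives $\Pr(|\hat\mu-\theta|\le\eps)\le\eps/\Delta\le1/2$. Lemma~\ref{lem:com} now yields $2176\,nJ\ge\frac16\log(1/\delta)$, and the theorem follows from $J\le8/M_B(f,\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:gap} (Threshold and Non-Adaptive Queries)}

Since $y\varphi(y)$ is decreasing for $y\ge1$, we have
\begin{equation}\label{eq:tail}
\varphi_\tau(x)\le\varphi(x)\qquad\text{for }|x|\ge1\text{ and }\tau\le1.
\end{equation}
Let $u\sim\mathrm{Unif}[-\frac12,\frac12]$ and $v\sim\mathrm{Unif}[-2\eps,2\eps]$ be independent, and let $\theta=u+v$. For small $p$ we have $|\theta|\le1$. Write $G_a=\mathcal N(a,1)$ and take $R=G_u$. In the reference experiment, $v$ is independent of $u$ and the transcript, so Lemma~\ref{lem:com} applies.

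Split $\mathcal N(\theta,\tau^2)$ into its restriction $S_\theta$ to $[\theta-1,\theta+1]$ and the remainder $S'_\theta$. Then
\[
P_\theta-G_u=(G_\theta-G_u)+p(S'_\theta-G_\theta)+pS_\theta.
\]
We have $P_\theta\ge G_\theta/2$, and $0\le S'_\theta\le G_\theta$ by \eqref{eq:tail}. Also $\chi^2(G_u\|G_\theta)=e^{v^2}-1$. So for a query with parts $E_y$, the $\chi^2$ bound gives
\[
\KL(QG_u\,\|\,QP_\theta)\le6\big(e^{v^2}-1+p^2+p^2U\big),\qquad U=\sum_y\frac{S_\theta(E_y)^2}{G_\theta(E_y)}.
\]
The measure $S_\theta$ has mass at most one and is supported on $W=[-2,2]$.

(i) A half-line that meets $W$ has $G_\theta$-mass at least $\Pr(\mathcal N(0,1)>3)$. Hence $U=O(1)$ for every threshold query and every $\theta$.

(ii) A non-adaptive query is independent of $(u,v)$. The density of $\theta$ is at most one, so $\EE\,S_\theta(E)^2\le\EE\,S_\theta(E)\le|E\cap W|$ for each fixed $E$. Since $G_\theta(E)\ge\varphi(3)|E\cap W|$, we obtain $\EE\,U\le B/\varphi(3)$.

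Finally, $e^{v^2}-1=O(p^4)$. Each term in Lemma~\ref{lem:com} is thus $O(p^2)$ in case (i) and $O(Bp^2)$ in case (ii). The theorem follows from $N=\Theta(1/p)$, which is shown in Appendix~\ref{app:sharp}. \qed

\subsection{Proof of Remark~\ref{rem:two} (Matching Upper Bounds)}\label{app:two}

For thresholds, test only $[0,\infty)$ in Step 3 of the estimator. Under \eqref{eq:d}, its imbalance is at least $F(\Delta)\ge g(\Delta)\ge1/(100N)$. So $O(N^2L^2+\log(\lambda/\sigma))$ samples suffice.

For non-adaptive queries, we use the standard dyadic method for estimating a distribution function \citep[e.g.,][]{CKS19}. Take a grid of spacing $\eps/2$ that covers $[-\lambda-\eps,\lambda+\eps]$ and cuts $\mathbb R$ into $2^H$ cells, where $H=O(\log(2\lambda/\eps))$. Group the cells dyadically into $H$ levels. A query at a given level assigns independent uniform signs to the groups at that level, and reports the sign of the group containing $X$. The response multiplied by a group's sign is an unbiased estimate of that group's mass.

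By Hoeffding's inequality, $O(H^2N^2(H+\log(1/\delta)))$ queries per level estimate all the masses to within $1/(10HN)$, with probability at least $1-\delta$. This gives the distribution function at all grid points to within $1/(10N)$. Since $F(\eps/2)\ge F(\eps)/2\ge1/(8N)$, the first grid point whose estimate reaches $1/2$ lies in $[\mu-\eps/2,\mu+\eps]$. \qed

\section{Proof of Theorem~\ref{thm:sharp} (The Sharp Exponent)}\label{app:sharp}

\textbf{Step 1 (The general inequality):}
Lemma~\ref{lem:basic} gives $M_B\ge2N$. For the upper bound, fix $\Delta\ge\eps$, and let $\rho=\Delta/B$, $J=J_B(\Delta)$ and $q=m_0-m_B$. Split the integral $g(\Delta)$ at $\rho$. By \eqref{eq:elem}, Lemma~\ref{lem:basic} and $B+2\le2B$,
\[
\frac1{4N}\le g(\Delta)\le q+\Gamma(\rho,B+2)\le q+4J.
\]
So either $J\ge1/(32N)$ or $q\ge1/(8N)$. Assume the latter. The first term of $J$ gives $J\ge q^2/(4m_0)$. If $m_B\le m_0/2$, this yields $J\ge q/8\ge1/(64N)$. Otherwise $F(\Delta)\ge Bm_B\ge Bm_0/2$, and Lemma~\ref{lem:basic}(c) gives $J\ge B^2m_0^2/8$. Then
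\[
J^3\ge\Big(\frac{q^2}{4m_0}\Big)^2\cdot\frac{B^2m_0^2}8=\frac{q^4B^2}{128}.
\]
In every case, $1/J=O(N+N^{4/3}B^{-2/3})$.

\textbf{Step 2 (Gaussian mixtures):}
We claim that for $f=(1-p)\varphi+p\varphi_\tau$, with any $p\le1/2$, $\tau\le1$ and $\Delta\le1$,
\begin{equation}\label{eq:mix}
J_B(\Delta)=O\Big(\Delta^2+p^2\min\Big\{\frac B\Delta,\frac{\Delta^2}{\tau^3}\Big\}\Big).
\end{equation}
Let $a_j$ and $a'_j$ be the bin masses of $\varphi$ and $\varphi_\tau$ for $\rho=\Delta/B$. Since $m_j\ge a_j/2$, \eqref{eq:elem} gives
\[
J_B(\Delta)\le4\sum_j\frac{(a_j-a_{j+B})^2}{a_j}+4p^2\sum_j\frac{(a'_j-a'_{j+B})^2}{a_j}.
\]
For $x\ge0$, the mean value theorem gives $\varphi_\tau(x)-\varphi_\tau(x+\Delta)=O(\Delta\tau^{-2}e^{-3x^2/(8\tau^2)})$. By Cauchy--Schwarz, the second sum is therefore at most
\[
\int_0^\infty\frac{(\varphi_\tau(x)-\varphi_\tau(x+\Delta))^2}{\varphi(x)}\,dx=O\Big(\frac{\Delta^2}{\tau^4}\int_0^\infty e^{-x^2/(4\tau^2)}dx\Big)=O\Big(\frac{\Delta^2}{\tau^3}\Big).
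\]
The case $\tau=1$ bounds the first sum by $O(\Delta^2)$. The second sum is also at most $\sum_j(a'_j)^2/a_j$. Bins with $j\rho\ge1$ contribute at most $1/2$ to this, by \eqref{eq:tail}. The remaining bins lie in $[0,2]$ and have $a_j\ge\rho\varphi(2)$, so they contribute $O(1/\rho)$. This proves \eqref{eq:mix}.

\textbf{Step 3 (The instance \eqref{eq:ex}):}
We have $g(\eps)\le F(\eps)\le\eps+p=O(p)$. For $x\in[0,\tau]$, we have $f(x)\ge\varphi(1)/p$ and $f(x+\eps)\le1+\varphi(4)/p$. Hence, for small $p$,
\[
g(\eps)\ge p\big(\sqrt{\varphi(1)}-\sqrt{\varphi(4)+p}\big)^2=\Omega(p).
\]
So $N=\Theta(1/p)$. If $B\le p^{-1/2}$, then $\Delta=(Bp^2)^{1/3}$ lies in $[\eps,1]$, and \eqref{eq:mix} gives $J_B(\Delta)=O(\Delta^2)$. Thus $M_B=\Omega(N^{4/3}B^{-2/3})$. If $B>p^{-1/2}$, then $N^{4/3}B^{-2/3}=O(N)$, and the bound $M_B\ge2N$ suffices. The final claim of the theorem follows from Theorem~\ref{thm:lower}. \qed

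\section{Proofs for the Variations}\label{app:var}

\subsection{Proof of Theorem~\ref{thm:lc} (Log-Concave Shapes)}

Fix $\Delta\ge\eps$, and let $\rho=\Delta/B$ and $J=J_B(\Delta)$. Write $g(\Delta)=g_0+g_1$, where $g_0$ is the integral over $[0,\rho]$. By Lemma~\ref{lem:basic}, $g_1\le4J$.

If $m_1\le m_0/2$, then $J\ge(\sqrt{m_0}-\sqrt{m_B})^2\ge m_0/16\ge g_0/16$. Otherwise $f(\rho)>0$. By log-concavity, $\alpha(x)=1-\sqrt{f(x+\Delta)/f(x)}$ is non-decreasing on $\{x\ge0:f(x)>0\}$. The integrand of $g$ is $f\alpha^2$, so
\[
g_0\le m_0\,\alpha(\rho)^2\le2m_1\,\alpha(\rho)^2\le2g_1\le8J.
\]
In both cases, $1/(4N)\le g(\Delta)\le20J$. \qed

\subsection{Proof of Theorem~\ref{thm:het} (Heteroskedastic Samples)}

\textbf{Upper bound.}
In Step 3 of the estimator, test the two sets $[0,\infty)$ and $[0,r]$, where $r=3\Delta+4\tau$. Assume \eqref{eq:d}, and let $\kappa=\min\{1,d/(2\tau)\}$. The difference
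\[
D=\Pr(Z\in[0,r])-\Pr(-Z\in[0,r])=2F(d)-\big(F(r+d)-F(r-d)\big)
\]
is linear in $f$, and the contribution of $f_2$ to it is non-negative. Let $F_1(x)=\int_0^xf_1$. Lemma~\ref{lem:basic}(c) gives $F_1(d)\ge3\kappa/8$. Chebyshev's inequality and monotonicity give $\int_{4\tau}^\infty f_1\le1/32$ and $f_1(4\tau)\le1/(16\tau)$. Since $r-d\ge4\tau$,
\[
F_1(r+d)-F_1(r-d)\le\min\{1/32,\ d/(8\tau)\}\le\kappa/4.
\]
Hence $D\ge p\kappa/2$.

Let $u=\Pr(Z\in[0,r])$. Then $\beta([0,r])\ge p\kappa/(4\sqrt u)$. Also $r/d\le4/\kappa$, so concavity gives $u\le2F(r)\le8F(d)/\kappa$. By \eqref{eq:half}, $\beta([0,\infty))\ge\kappa u/8$. The larger of the two imbalances is therefore at least
\[
\Big(\frac{\kappa u}8\Big)^{1/3}\Big(\frac{p\kappa}{4\sqrt u}\Big)^{2/3}\ge\frac{\kappa p^{2/3}}6\ge\frac{p^{2/3}}6\min\Big\{1,\frac\eps{5\tau}\Big\}.
\]
Testing at this resolution costs $O(KL)$ samples in each of the $O(L)$ stages.

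\textbf{Lower bound.}
Let $\omega=p^{-2/3}\max\{\eps,\tau\}\le\sigma$, and take $f=(1-p)\varphi_\omega+p\varphi_\tau\in\mathcal H(p,\tau,\sigma)$. Rescaling by $\omega$ and applying \eqref{eq:mix} gives
\[
J_2(\eps)=O\Big(\frac{\eps^2}{\omega^2}+p^2\min\Big\{\frac\omega\eps,\frac{\eps^2\omega}{\tau^3}\Big\}\Big)=O\Big(\frac{\eps^2}{\omega^2}\Big).
\]
The last step uses the first entry of the minimum when $\eps\ge\tau$, and the second otherwise. Thus $M_2(f,\eps)=\Omega(\omega^2/\eps^2)=\Omega(K)$. This exceeds $C_0$ for small $p$, and Theorem~\ref{thm:lower} completes the proof. \qed

\end{document}
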